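# The Worst-Case Error of the Saddle-Point Accountant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the saddle-point accountant (SPA) can be from the privacy curve it approximates, when the number of compositions and their privacy parameters are arbitrary. For the optimal composition of pure differentially private mechanisms, which is #P-hard to compute, the largest factor by which the SPA underestimates $\delta$ is $(1+o(1))\log\log(1/\delta)$. The largest factor by which it overestimates $\delta$ is $(e/\sqrt{2\pi}+o(1))\log(1/\delta)/\log\log(1/\delta)$. The same analysis shows that the worst-case loss of the moments accountant is $(e+o(1))\log(1/\delta)$. Upper bounds of these orders also cover Laplace and Gaussian steps. They fail under subsampling: there are compositions of subsampled Gaussian mechanisms whose privacy curves converge to a Gaussian curve while the SPA converges to zero at every $\varepsilon$. We also give an explicit correction that makes the SPA a valid upper bound for all of these mechanisms.

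## 1. Introduction

A differential privacy (DP) accountant turns a list of mechanisms into an $(\varepsilon,\delta)$ guarantee for their composition. Even if each mechanism is described only by a pure-DP parameter $\varepsilon_j$, the optimal guarantee is #P-hard to compute (Murtagh & Vadhan, 2016). Closed-form accountants are therefore approximations, and one would like to know how large their error can be.

Alghamdi et al. (2023) proposed a particularly accurate one, the *saddle-point accountant* (SPA). From the cumulant-generating function $K$ of the privacy loss, it forms
$$F(u)\triangleq K(u)-\varepsilon u-\log u-\log(1+u),$$
finds the root $t>0$ of $F'$, and returns
$$\delta_{\rm SP}(\varepsilon)\triangleq \frac{e^{F(t)}}{\sqrt{2\pi F''(t)}}. \tag{1}$$
They support (1) by a heuristic expansion and by experiments, and they point out that it is not a proven upper bound. We ask: *over all compositions, how wrong can (1) be?* We show that:

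1) for optimal pure-DP composition, the SPA is too optimistic by at most an iterated logarithm of $1/\delta$, and too pessimistic by slightly less than a logarithm. We find both leading constants (Theorem 4.3);

2) the moments accountant loses a factor $(e+o(1))\log(1/\delta)$ in the worst case (Theorem 4.3), compared with order $\sqrt{\log(1/\delta)}$ for a Gaussian mechanism;

3) for the subsampled Gaussian mechanism, no function of $(\varepsilon,\delta)$ bounds the factor by which the SPA underestimates (Theorem 5.1); and

4) a correction computed from second and fourth cumulants restores a rigorous guarantee (Theorem 3.2).

**Outline of the argument.** The ratio of the true $\delta$ to (1) is $\sqrt{2\pi}$ times the standard deviation of a certain sum of independent variables, times the density of that sum at its mean. The terms $\log u$ and $\log(1+u)$ smooth the sum at scale one, so a large error requires large jumps. For pure-DP steps, a jump of size $a$ can have constant probability only if $\log(1/\delta)$ is at least of order $e^a$. Jumps are thus essentially limited to size $\log\log(1/\delta)$. The extreme cases turn out to be Poisson variables with this spacing.

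**Related work.** The Gaussian and Edgeworth accountants (Dong et al., 2022; Wang et al., 2022) have additive error bounds. Numerical accountants (Gopi et al., 2021) are accurate but give no formula. The closest result is Theorem 5.6 of Alghamdi et al. (2023), a Berry–Esseen bound for a variant of (1). Its error term depends on the instance, and its lower bound is negative on our extremal examples. Rényi accounting (Abadi et al., 2016; Mironov, 2017) is known to be lossy (Zhu et al., 2022), and Bok (2026) compares it with lossless accounting for DP-SGD. We know of no earlier determination of its worst-case loss under heterogeneous pure-DP composition.

In probability, saddle-point asymptotics and their lattice corrections go back to Daniels (1954) and Bahadur & Ranga Rao (1960). Talagrand (1995) and Hahn & Klass (1997) study the precision of Chernoff bounds. Bentkus & Dzindzalieta (2015) and Yu (2025) give one-sided Gaussian comparisons for Rademacher sums with arbitrary weights. Our proofs borrow the Fourier argument of Esseen (1968), as sharpened for Bernoulli sums by Baillon et al. (2016), a chain argument in the spirit of Erdős (1945), and a covariance computation from Stein's method (Goldstein & Reinert, 1997).

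Section 2 fixes notation. Section 3 gives the density representation and the corrected accountant. Section 4 treats pure-DP composition, and Section 5 treats subsampling. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

Logarithms are natural, $\sigma_X^2$ is the variance of $X$, and $\Phi$ is the standard normal distribution function. We write $a\sim b$ if $a/b\to1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2. Privacy Curves and Accountants

The privacy loss random variable (PLRV) of a pair $(P,Q)$ is $\log\frac{dP}{dQ}$ under $P$. A composition is described by a sum $L=L_1+\dots+L_n$ of independent PLRVs, and its privacy curve is
$$\delta_L(\varepsilon)\triangleq\mathbb E\big[(1-e^{\varepsilon-L})^+\big].$$
Put $K_j(u)\triangleq\log\mathbb E e^{uL_j}$ and $K\triangleq\sum_jK_j$. The *tilting* of $L_j$ with parameter $u$ has law $e^{ux-K_j(u)}P_{L_j}(dx)$. Tilting a sum tilts its summands independently.

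The *saddle-point* is the unique $t>0$ with
$$K'(t)=\varepsilon+\frac1t+\frac1{t+1}. \tag{2}$$
The *moments accountant*, with the conversion of Canonne et al. (2020) and Asoodeh et al. (2021), is the upper bound
$$\delta_{\rm MA}(\varepsilon)\triangleq\inf_{u>0}\ e^{K(u)-u\varepsilon}\frac{u^u}{(u+1)^{u+1}}.$$
We often omit the argument $\varepsilon$.

*Randomized response* with parameter $\varepsilon_j$ has $L_j=-\varepsilon_j$ with probability $1/(1+e^{\varepsilon_j})$, and $L_j=\varepsilon_j$ otherwise. With these summands, $\delta_L$ is the optimal guarantee for the adaptive composition of arbitrary $\varepsilon_j$-DP mechanisms (Kairouz et al., 2015; Murtagh & Vadhan, 2016).

### 2.3. Assumptions

Throughout, $L$ is nonconstant, $K$ is finite on $(0,\infty)$, and $0\le\varepsilon<\operatorname{ess\,sup}L$. Section 4 also uses the following condition.

**Assumption 2.1.** For each $j$ there is an $\varepsilon_j$ such that $L_j\le\varepsilon_j$ almost surely and $\mathbb P[L_j=\varepsilon_j]\ge1/2$.

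Randomized response and the Laplace and discrete Laplace mechanisms satisfy it for all parameter values.

## 3. The Error of the SPA as a Density

### 3.1. An Exact Formula

Let $\tilde L$ be the tilting of $L$ at the saddle-point $t$. Let $E,E'$ be standard exponential variables, independent of each other and of $\tilde L$. Define
$$\theta\triangleq\frac t{t+1},\qquad X\triangleq-t\tilde L,\qquad Y\triangleq X+E+\theta E',\qquad \mu\triangleq\mathbb EY.$$
Let $p$ be the value at $\mu$ of the continuous density of $Y$. Adding a constant to $X$ changes neither $p$ nor $\sigma_Y$. Finally, put
$$G\triangleq\frac{e^{K(t)-t\varepsilon}}{t+1},\qquad D\triangleq tK'(t)-K(t).$$
The number $D\ge0$ is the relative entropy of $\tilde L$ with respect to $L$.

**Proposition 3.1.** *We have*
$$\delta_L=Gp,\qquad \delta_{\rm SP}=\frac G{\sqrt{2\pi}\,\sigma_Y},\qquad \delta_{\rm MA}\le G,\qquad D\le 2+\log\frac1{\delta_L}.$$
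*In particular, $\delta_L/\delta_{\rm SP}=\sqrt{2\pi}\,\sigma_Y\,p$ and $\delta_{\rm MA}/\delta_L\le1/p$.*

*Proof.* See Appendix A. □

### 3.2. A Certified Version of the SPA

**Theorem 3.2.** *For any $u>0$, set*
$$\tau^2\triangleq u(u+1),\qquad b^2\triangleq\frac{K^{(4)}(u)+6\sum_jK_j''(u)^2}{K''(u)}.$$
*Then*
$$\delta_L\le\frac{e^{F(u)}}{\sqrt{2\pi K''(u)}}\left(1+\min\Big\{1,\frac{b^2}{K''(u)}\Big\}+\min\Big\{\tau b,\frac{\tau^2b^2}7\Big\}\right). \tag{3}$$

*Proof.* See Appendix B. □

The number $b$ measures the size of a single tilted step, so the correction in (3) is of second order in the step size. The Berry–Esseen correction of Alghamdi et al. (2023) is of first order. For self-composition, evaluating (3) takes time independent of $n$.

## 4. Worst-Case Error under Pure-DP Composition

### 4.1. Finite-Composition Bounds

Under Assumption 2.1, we shift $X$ so that
$$X=\sum_jX_j,\qquad X_j\triangleq t(\varepsilon_j-\tilde L_j)\ge0,\qquad \mathbb P[X_j=0]\ge\tfrac12.$$
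The next lemma shows that large jumps force $D$ to be exponentially large.

**Lemma 4.1.** *Under Assumption 2.1, $D\le n\log2$ and*
$$\sum_j\mathbb E\big[e^{X_j}-1-X_j\big]\le4D.$$

*Proof.* See Appendix C.1. □

**Theorem 4.2.** *There is an absolute constant $C$ such that, under Assumption 2.1 and with $\ell\triangleq10+\min\{n,\log(1/\delta_L)\}$,*
$$\frac{\delta_L}{\delta_{\rm SP}}\le C\log\ell,\qquad \frac{\delta_{\rm SP}}{\delta_L}\le \frac{C\ell}{\log\ell},\qquad \frac{\delta_{\rm MA}}{\delta_L}\le C\ell.$$

*Proof.* See Appendix C.2. □

The theorem extends to compositions that also contain Gaussian mechanisms, with $\ell=10+\log(1/\delta_L)$. Indeed, a Gaussian PLRV is a limit of sums of randomized-response PLRVs, with locally uniform convergence of the moment-generating functions. Hence $t$, $G$, $\delta_{\rm SP}$ and $\delta_L$ all converge, and the proof bounds $G/\delta_L$.

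### 4.2. Exact Asymptotics

Our main result shows that all three orders are attained and identifies the constants.

**Theorem 4.3.** *Let $L$ be the composition of randomized responses with parameters $\varepsilon_1,\dots,\varepsilon_n$. Take suprema over all $n$, all $\varepsilon_1,\dots,\varepsilon_n>0$, and all $\varepsilon\ge0$ such that $\delta_L(\varepsilon)\ge\delta$. As $\delta\to0$,*
$$\sup\frac{\delta_L}{\delta_{\rm SP}}\sim\log\log\frac1\delta, \tag{4}$$
$$\sup\frac{\delta_{\rm SP}}{\delta_L}\sim\frac e{\sqrt{2\pi}}\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}, \tag{5}$$
$$\sup\frac{\delta_{\rm MA}}{\delta_L}\sim e\log\frac1\delta. \tag{6}$$

*Proof.* See Appendix D. □

*Remark 4.4.* Keeping finitely many more terms of the steepest-descent series does not remove the underestimate in (4). In the examples of Appendix D.3, $|F^{(i)}(t)|/F''(t)^{i/2}\to k^{1-i/2}$ for $i\ge3$, where $k$ is arbitrarily large. Each higher-order correction is then $O(1/k)$.

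## 5. Failure under Subsampling

The Gaussian mechanism with noise scale $\sigma$ and subsampling rate $\lambda$ is described by
$$P=(1-\lambda)\mathcal N(0,\sigma^2)+\lambda\mathcal N(1,\sigma^2),\qquad Q=\mathcal N(0,\sigma^2).$$
Its privacy loss has rare large values. These can dominate $F''(t)$ while contributing almost nothing to $F(t)$ or to $\delta_L$.

**Theorem 5.1.** *Compose this mechanism $n=\lceil e^{3/\sigma^2}/4\rceil$ times with $\lambda=e^{-2/\sigma^2}$. For every fixed $\varepsilon\ge0$, as $\sigma\to0$,*
$$\delta_L(\varepsilon)\to\Phi\big(\tfrac14-2\varepsilon\big)-e^\varepsilon\,\Phi\big(-\tfrac14-2\varepsilon\big)>0,$$
*whereas*
$$\delta_{\rm SP}(\varepsilon)\sim\frac{e^{3/4-2\varepsilon}}{6\sqrt{\pi(\varepsilon+5/24)}}\ \sigma\ \longrightarrow\ 0.$$

*Proof.* See Appendix E. □

Thus the privacy loss can obey a central limit theorem while the SPA reports perfect privacy in the limit. The ratio grows only like $\sqrt{\log n}$, and these parameters are far from those used in training, so the result is consistent with the published experiments. It does rule out any safety factor that depends only on $(\varepsilon,\delta)$. The bound (3) remains valid here.

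## 6. Conclusion and Open Problems

For optimal pure-DP composition, we found the worst-case errors of the SPA and of the moments accountant to leading order. For the subsampled Gaussian mechanism, the SPA needs a mechanism-dependent correction such as (3).

We have not optimized the constant in Theorem 4.2 or quantified the convergence in Theorem 4.3. It also remains open how large the underestimate can be, as a function of $n$ and $\lambda$, for subsampled Gaussian mechanisms.

## A. The Density Formula: Proof of Proposition 3.1

The density of $E+\theta E'$ is
$$g(x)=(t+1)e^{-x}\big(1-e^{-x/t}\big)^+.$$
The function $e^xg(x)$ is nondecreasing on $\mathbb R$. From $\frac y{1+y}\le1-e^{-y}\le\min\{1,y\}$ we obtain, for $x\ge0$,
$$\min\{x,1\}\le\frac{(t+1)x}{t+x}\le e^xg(x)\le1+x. \tag{7}$$
In particular, $g\le1$.

Set $U\triangleq\mu-X$, so that $p=\mathbb Eg(U)\le1$. By (2), $U=t(\tilde L-\varepsilon)$. Undoing the tilt gives
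$$\delta_L=e^{K(t)-t\varepsilon}\,\mathbb E\big[e^{-U}(1-e^{-U/t})^+\big]=Gp.$$
Next, $\sigma_Y^2=t^2K''(t)+1+\theta^2=t^2F''(t)$ and $G=te^{F(t)}$, which gives the formula for $\delta_{\rm SP}$. Taking $u=t$ shows that $\delta_{\rm MA}\le\theta^tG\le G$. Finally, (2) gives $G=e^{1+\theta-D}/(t+1)$, so $\delta_L\le e^{2-D}$. □

## B. A Fourier Bound: Proof of Theorem 3.2

Let $S=\sum_jS_j$ be a sum of independent variables with finite fourth moments and $\sigma_S>0$. Write $\varphi_S$ for its characteristic function. Let $\Delta_j$ be the difference of two independent copies of $S_j$, and define a positive random variable $\Delta$ by
$$\mathbb Ef(\Delta)=\frac1{2\sigma_S^2}\sum_j\mathbb E\big[\Delta_j^2f(|\Delta_j|)\big].$$

**Lemma B.1.** *Put $\kappa\triangleq\min\{\pi/2,\ 1+\Delta^2/\sigma_S^2\}$. For every $\tau>0$,*
$$\frac1{2\pi}\int_{\mathbb R}\frac{|\varphi_S(\xi)|}{1+\xi^2/\tau^2}\,d\xi\le\frac1{\sqrt{2\pi}\,\sigma_S}\,\mathbb E\Big[\kappa\,\frac{\tau\Delta}2\coth\frac{\tau\Delta}2\Big].$$

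*Proof.* We have $|\varphi_{S_j}(\xi)|^2=\mathbb E\cos\xi\Delta_j$, and $y\le e^{(y^2-1)/2}$ for $y\ge0$. With $v\triangleq\sigma_S^2/\Delta^2$, Jensen's inequality gives
$$|\varphi_S(\xi)|\le e^{-\mathbb E[v(1-\cos\xi\Delta)]}\le\mathbb E\,e^{-v(1-\cos\xi\Delta)}.$$
For fixed $\Delta$, the last exponential has period $2\pi/\Delta$ in $\xi$. By Poisson summation,
$$\sum_{k\in\mathbb Z}\frac1{1+(\xi+2\pi k/\Delta)^2/\tau^2}=\frac{\tau\Delta}2\sum_{l\in\mathbb Z}e^{-\tau\Delta|l|+il\xi\Delta}\le\frac{\tau\Delta}2\coth\frac{\tau\Delta}2.$$
It therefore suffices to prove
$$h(v)\triangleq\sqrt{\frac v{2\pi}}\int_{-\pi}^\pi e^{-2v\sin^2(w/2)}\,dw\le\min\Big\{\frac\pi2,\ 1+\frac1v\Big\}.$$
The first bound follows from $|\sin(w/2)|\ge|w|/\pi$. For the second, multiply the integrand by $\cos(w/2)+\sin^2(w/2)\ge1$. The cosine term contributes at most $1$, by the substitution $y=\sin(w/2)$. Since $y^2e^{-vy^2}\le1/(ev)$, the other term contributes at most $\sqrt2\,h(v/2)/(ev)\le1/v$. □

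*Proof of Theorem 3.2.* Let $S$ be the tilting of $L$ with parameter $u$. Then $\sigma_S^2=K''(u)$ and $\mathbb E\Delta_j^4=2K_j^{(4)}(u)+12K_j''(u)^2$, so $\mathbb E\Delta^2=b^2$.

We have $\delta_L=e^{K(u)-u\varepsilon}\,\mathbb Ef(S-\varepsilon)$, where $f(x)=e^{-ux}(1-e^{-x})^+$. The function $f$ is continuous and integrable, and its Fourier transform satisfies
$$|\hat f(\xi)|=\frac1{|u+i\xi|\,|u+1+i\xi|}\le\frac1{\tau^2+\xi^2}.$$
Fourier inversion and Lemma B.1 give
$$\delta_L\le\frac{e^{F(u)}}{\sqrt{2\pi K''(u)}}\,\mathbb E[\kappa\,x\coth x],\qquad x=\frac{\tau\Delta}2.$$
Because $0\le x\coth x-1\le\min\{x,x^2/3\}$,
$$\kappa\,x\coth x\le1+\min\Big\{1,\frac{\Delta^2}{\sigma_S^2}\Big\}+\min\Big\{\frac\pi4\tau\Delta,\ \frac\pi{24}\tau^2\Delta^2\Big\}.$$
Taking expectations and using $\mathbb E\Delta\le b$ proves (3). □

We record a second consequence. Suppose that $S$ is the sum of some of the independent summands of $X$, and let $0<\tau<1$. By (7), $g(x)\le e^{-\tau|x|}/(1-\tau)$. The Fourier transform of $e^{-\tau|x|}$ is $(2/\tau)/(1+\xi^2/\tau^2)$. Conditioning on $X-S$ and applying Lemma B.1 yields
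$$p\le\frac{\mathbb E[\kappa\,(2/\tau+\Delta)]}{(1-\tau)\sqrt{2\pi}\,\sigma_S}. \tag{8}$$
With $\tau=1/2$, this implies
$$p\le\frac{2(4+\mathbb E\Delta)}{\sigma_S}. \tag{9}$$

## C. Proofs of Section 4.1

### C.1. Proof of Lemma 4.1

Let $\psi(x)\triangleq e^x-1-x$ and $m_j\triangleq\mathbb EX_j$. We have $\mathbb Ee^{X_j}=e^{t\varepsilon_j-K_j(t)}\le2$, and $D=\sum_jD_j$ with
$$D_j=\log\mathbb Ee^{X_j}-m_j\le\log2. \tag{10}$$
The law of $X_j$ is an equal mixture of a point mass at $0$ and a law with mean $2m_j$. Hence $\mathbb E\psi(X_j)\ge\psi(2m_j)/2\ge2\psi(m_j)$. It follows that
$$\tfrac12\mathbb E\psi(X_j)\le\mathbb E\psi(X_j)-\psi(m_j)=(1-e^{-D_j})\,\mathbb Ee^{X_j}\le2D_j.$$
Summing over $j$ proves the lemma. □

### C.2. Proof of Theorem 4.2

Here and in Appendix D, put
$$A\triangleq\log(D+8)\ge2,\qquad T\triangleq A+5\log A\in[4,3A].$$
For $x\ge T$ we have $x^4\le2T^4e^{-T}\psi(x)$. Lemma 4.1 therefore gives
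$$\sum_j\mathbb E[X_j^4;\,X_j>T]\le C/A. \tag{11}$$
Since $\mathbb P[X_j=0]\ge1/2$, we have $\mathbb EX_j^2\le2\sigma_{X_j}^2$. Thus, for $S=X$ in Appendix B,
$$\sum_j\mathbb E\Delta_j^4\le2\sum_j\mathbb EX_j^4\le4T^2\sigma_X^2+C. \tag{12}$$

**Step 1: an upper bound.** If $\sigma_X\ge1$, then (12) gives $\mathbb E\Delta\le CA$, and $\sigma_Y\le\sqrt3\,\sigma_X$, so we can use (9). If $\sigma_X<1$, we use $p\le1$. In both cases,
$$\sigma_Y\,p\le CA. \tag{13}$$

**Step 2: a lower bound for small variance.** We claim that
$$p\ge c\,e^{-13\sigma_X}. \tag{14}$$
We use a standard consequence of Hölder's inequality. If $W$ is centered and $\mathbb EW^4\le k\sigma_W^4$, then
$$\mathbb E|W|\ge\sigma_W/\sqrt k,\qquad \mathbb P[W\le0]\ge1/(4k). \tag{15}$$

Let $\beta\triangleq\inf\{x\ge0:\sum_j\mathbb P[X_j>x]\le1\}$. Since $1-r\ge4^{-r}$ on $[0,1/2]$, the event $\{\max_jX_j\le\beta\}$ has probability at least $1/4$. If $\beta=0$, this shows that $\mathbb P[X\le\mathbb EX]\ge1/4$.

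If $\beta>0$, then $\sum_j\mathbb P[X_j\ge\beta]\ge1$. The sum $Z\triangleq\sum_j\min\{X_j,\beta\}$ then has $\sigma_Z^2\ge\beta^2/2$, and its fourth central moment is at most $3\sigma_Z^4+\beta^2\sigma_Z^2\le5\sigma_Z^4$. By (15), $\mathbb P[Z\le\mathbb EZ]\ge1/20$. The events $\{Z\le\mathbb EZ\}$ and $\{\max_jX_j\le\beta\}$ are decreasing in independent variables, so they are positively correlated by Harris's inequality. On their intersection, $X=Z\le\mathbb EX$.

In either case, $\mathbb P[X\le\mathbb EX]\ge1/80$. By Chebyshev's inequality, $U=\mathbb EX-X+1+\theta$ lies in $[1,2+13\sigma_X]$ with probability at least $1/80-1/169$. Now (7) gives (14).

**Step 3: a lower bound for large variance.** We claim that, for an absolute constant $A_0$,
$$p\ge\frac{c\,\sigma_X}{Ae^A}\qquad\text{if }A\ge A_0\text{ and }\sigma_X\ge A/26. \tag{16}$$
In this range, (12) bounds the fourth central moment of $X$ by $C\sigma_X^4$. With $\chi\triangleq1\{Y>\mu\}$, Jensen's inequality and (15) give
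$$\operatorname{Cov}(Y,\chi)=\tfrac12\mathbb E|Y-\mu|\ge\tfrac12\mathbb E|X-\mathbb EX|\ge c\,\sigma_X.$$
Let $V_j\triangleq X_j1\{X_j\le T\}$. By (11), $Y-\sum_jV_j$ has variance at most $C$. Therefore
$$\sum_j\operatorname{Cov}(V_j,\chi)\ge c\,\sigma_X-C.$$

Let $f_j$ be the density of $Y-X_j$. It is a mixture of translates of $g$, so $e^yf_j(y)$ is nondecreasing. Also $p=\mathbb Ef_j(\mu-X_j)\ge f_j(\mu)/2$. Hence, for $x\ge0$,
$$r_j(x)\triangleq\mathbb P[\mu-x<Y-X_j\le\mu]\le2p\,(e^x-1).$$
The variable $\mathbb E[\chi\mid X_j]$ differs from $r_j(X_j)$ by a constant, and $V_j$ and $r_j$ are nonnegative. Using $x(e^x-1)\le(x+2)\psi(x)$, we get
$$\operatorname{Cov}(V_j,\chi)\le\mathbb E[V_j\,r_j(X_j)]\le2p\,(T+2)\,\mathbb E\psi(X_j).$$
Lemma 4.1 now yields $c\,\sigma_X-C\le8(T+2)Dp$. This proves (16) when $A_0$ is large enough.

**Step 4: conclusion.** If $\sigma_X<A/26$, then (14) gives $p\ge ce^{-A/2}$. If $A<A_0$, then $\sigma_X^2\le8D\le C$ by Lemma 4.1, and (14) gives $p\ge c$. Otherwise (16) applies. Since $\sigma_Y\ge\max\{1,\sigma_X\}$, in every case
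$$p\ge c\,e^{-A},\qquad \sigma_Y\,p\ge c\,Ae^{-A}. \tag{17}$$
Proposition 3.1 and Lemma 4.1 give $e^A\le\ell$. The theorem follows from (13), (17) and Proposition 3.1. □

## D. The Exact Constants: Proof of Theorem 4.3

For randomized response, $X_j=a_jB_j$, where $a_j=2t\varepsilon_j$ and the $B_j$ are independent Bernoulli variables with means
$$q_j=\frac1{1+e^{a_j+\varepsilon_j}}.$$
For a set $\mathcal J$ of indices, write $X_{\mathcal J}\triangleq\sum_{j\in\mathcal J}X_j$.

When $D$ is bounded, all three ratios are bounded, by (13) and (17). Also $D\le2+\log(1/\delta)$. For the upper bounds in (4)–(6), it therefore suffices to show that along every sequence of instances with $D\to\infty$,
$$\limsup\frac{\sqrt{2\pi}\,\sigma_Y\,p}A\le1, \tag{18}$$
$$\liminf Dp\ge\frac1e,\qquad \liminf\frac{D\sigma_Y\,p}A\ge\frac1e. \tag{19}$$
We pass to subsequences freely. Note that $T\sim A$ and $e^A\sim D$.

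### D.1. Proof of (18)

We may assume that $\sqrt{2\pi}\,\sigma_Yp\ge A$. In particular, $\sigma_Y\ge A/\sqrt{2\pi}$.

*Case 1: $\sigma_Y/A\to\infty$.* Apply (8) to $S=\sum_{a_j\le T}X_j$ with $\tau=A^{-1/2}$. By (11), $\sigma_S\sim\sigma_Y$. Since $\Delta\le T$, we have $\kappa\le1+o(1)$. Thus $\sqrt{2\pi}\,\sigma_Yp\le(1+o(1))(2\sqrt A+T)\sim A$.

*Case 2: $\sigma_Y=O(A)$.* Now $p$ is bounded away from zero. Put
$$r\triangleq\sqrt A,\qquad \mathcal J\triangleq\{j:r<a_j\le T\},\qquad W\triangleq X-X_{\mathcal J}.$$
By (9), the sum $\sum_{a_j\le r}X_j$ has standard deviation $O(r)$. Together with (11), this gives $\sigma_W=O(r)$. Consequently
$$T\,\mathbb EX_{\mathcal J}\ge\operatorname{Var}X_{\mathcal J}=(1-o(1))\,\sigma_Y^2. \tag{20}$$
By (7) and Chebyshev's inequality,
$$p\le\mathbb P\big[0\le\mu-W-X_{\mathcal J}<r,\ \ |W-\mathbb EW|\le A^{3/4}\big]+o(1).$$

Replace each $B_j$, $j\in\mathcal J$, by a Poisson variable with the same mean. The cost in total variation is at most $\sum_{\mathcal J}q_j^2\le e^{-r}\cdot2\sigma_Y^2/r^2=o(1)$. The sum $X_{\mathcal J}$ becomes $R_N$, where $(R_k)_{k\ge0}$ is a random walk with steps in $(r,T]$ and $N$ is an independent Poisson variable.

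Condition on the walk and on a value of $W$ with $|W-\mathbb EW|\le A^{3/4}$. Since the steps exceed $r$, at most one $k$ satisfies $0\le\mu-W-R_k<r$. For that $k$,
$$kT\ge R_k\ge\mathbb EX_{\mathcal J}-2A^{3/4},$$
so (20) gives $k\ge(1-o(1))\sigma_Y^2/A^2$. Whatever the mean of $N$, Stirling's inequality gives
$$\mathbb P[N=k]\le\frac{k^ke^{-k}}{k!}\le\frac1{\sqrt{2\pi k}}.$$
Hence $p\le A/(\sqrt{2\pi}\,\sigma_Y)+o(1)$. As $\sigma_Y=O(A)$, this proves (18). □

### D.2. Proof of (19)

We may assume that one of $Dp$ and $D\sigma_Yp/A$ stays bounded. Then (14) forces $\sigma_X\ge A/26$ eventually, so $Dp=O(1)$ in either case. By (16), $\sigma_X=O(A)$.

**Step 1: the limit is Poisson.** The centered variables $Z_j\triangleq(X_j-\mathbb EX_j)/A$ have variances at most $a_j^2e^{-a_j}/A^2\le C/A^2$, and their total variance is bounded. Also $Z_j\ge-1/A$. By (11), along a subsequence the measures $\sum_jx^2\,\mathbb P[Z_j\in dx]$ converge weakly to a nonzero finite measure $\nu$ on $[0,1]$. By the limit theorem for triangular arrays with bounded variance (Billingsley, 1995, Section 28), $(X-\mathbb EX)/A$ converges in law to a centered variable $Z$ with
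$$\mathbb Ee^{i\xi Z}=\exp\int\frac{e^{i\xi x}-1-i\xi x}{x^2}\,\nu(dx).$$

For fixed $\eta>0$, (7) gives
$$\mathbb P[\eta A\le U\le(1-\eta)A]\le e^{(1-\eta)A}p\to0.$$
So $Z$ has no mass in $(-1,0)$. In particular, it has no Gaussian component, that is, $\nu(\{0\})=0$. Since $Z$ is centered and nonconstant, its support contains a point $z\le-1$.

The support of $Z$ is closed under adding any $x>0$ in the support of $\nu$. Indeed, the jumps near $x$ form an independent compound Poisson component, and adding one more such jump gives a law absolutely continuous with respect to that of $Z$. If $x<1$, the progression $z,z+x,z+2x,\dots$ would enter $(-1,0)$. Thus $\nu$ is concentrated at $1$.

It follows that $Z=N-\Lambda$, with $N$ Poisson of mean $\Lambda$, and $\Lambda\ge1$ because $z\le-1$. By Jensen's inequality, $\mathbb E(N-\Lambda)^+$ is nondecreasing in $\Lambda$, and it equals $1/e$ at $\Lambda=1$. Boundedness in $L^2$ now gives
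$$\sigma_Y\ge(1-o(1))A,\qquad \mathbb E(X-\mathbb EX)^+\ge(1/e-o(1))A. \tag{21}$$
Moreover, for $\mathcal J\triangleq\{j:A/2\le a_j\le T\}$, we have $\operatorname{Var}(X-X_{\mathcal J})=o(A^2)$ and $\sum_{\mathcal J}q_j=O(1)$.

**Step 2: a sharper covariance bound.** Let $\chi\triangleq1\{U<1/A\}$. Then $\operatorname{Cov}(X,\chi)\ge\mathbb E(X-\mathbb EX)^+-2$, and
$$\operatorname{Cov}(B_j,\chi)=q_j\,\mathbb P\big[B_j=0,\ 1/A\le U<a_j+1/A\big].$$
Combining these with Step 1,
$$\frac1e-o(1)\le\sum_{j\in\mathcal J}q_j\,\mathbb P\big[1/A\le U<a_j+1/A\big].$$
By (7), $\mathbb P[1/A\le U\le\sqrt A]\le Ae^{\sqrt A}p\to0$. For $x\ge\sqrt A$, (7) gives $g(x)\ge\gamma e^{-x}$, where
$$\gamma\triangleq\frac{(t+1)\sqrt A}{t+\sqrt A}\ge1.$$
Hence $\mathbb P[\sqrt A<U<a_j+1/A]\le e^{a_j+1/A}p/\gamma$, and
$$\frac1e-o(1)\le\frac{p\,\Psi}\gamma,\qquad \Psi\triangleq\sum_{j\in\mathcal J}q_je^{a_j}. \tag{22}$$

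**Step 3: comparing $\Psi$ with $D$.** Lemma 4.1 gives $\Psi=O(D)$. Since $Dp=O(1)$, (22) shows that $\gamma$ is bounded, and hence that $t$ is bounded. Therefore $\varepsilon_j=a_j/(2t)\to\infty$ and $q_je^{a_j}\le e^{-\varepsilon_j}\to0$, uniformly over $\mathcal J$. By (10),
$$D_j=\log(1-q_j+q_je^{a_j})-q_ja_j=(1+o(1))\,q_je^{a_j} \tag{23}$$
uniformly over $\mathcal J$. Thus $\Psi\le(1+o(1))D$, and (22) gives $Dp\ge1/e-o(1)$. The second claim in (19) follows from (21). □

### D.3. Matching Examples

Fix $t>0$, an integer $k\ge1$, and $x\ge0$. Compose $n$ randomized responses with common parameter $a/(2t)$, and define $\varepsilon$ by (2). Then $X=aN$, where $N$ is binomial with parameters $n$ and $q=1/(1+e^{a+a/(2t)})$.

Choose $a\ge\log\log n$ so that
$$\mu=anq+1+\theta=ka+x.$$
This is possible for large $n$, because $nq-k+(1+\theta-x)/a$ is positive at $a=\log\log n$ and tends to $-k$ as $a\to\infty$. The resulting $\varepsilon=(na/2-\mu)/t$ is positive for large $n$.

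As $n\to\infty$, we have $nq\to k$. So $N$ converges to a Poisson variable of mean $k$, and $\sigma_Y\sim a\sqrt k$. The computation in (23) gives $D\sim ke^a$. Since $\delta_L=e^{1+\theta-D}p/(t+1)$ and $ce^{-A}\le p\le1$,
$$\log(1/\delta_L)\sim ke^a\sim k\,(n/k)^{2t/(2t+1)}.$$
For every small $\delta$, we can therefore choose $n$ so that $\delta_L\ge\delta$ and $\log(1/\delta_L)\sim\log(1/\delta)$. In particular, $a\sim\log\log(1/\delta)$.

*Lower bound in (4).* We have $p\ge\mathbb P[N=k]\,g(x)$, so
$$\frac{\delta_L}{\delta_{\rm SP}}\ge(1-o(1))\,a\cdot\sqrt{2\pi k}\,\frac{k^ke^{-k}}{k!}\cdot g(x).$$
Take $x=\sqrt t$. The coefficient of $a$ tends to $1$ as $k\to\infty$ and $t\to0$.

*Lower bound in (5).* Take $k=1$ and $x=0$. Then $U=a(1-N)$, so
$$p=\mathbb P[N=0]\,g(a)\sim\frac{t+1}{eD},\qquad \frac{\delta_{\rm SP}}{\delta_L}\sim\frac{eD}{(t+1)\sqrt{2\pi}\,a}.$$
Now let $t\to0$.

*Lower bound in (6).* Keep $k=1$ and $x=0$, and write $u=t(1+w)$. Then
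$$\frac{\delta_{\rm MA}}G=\inf_{w>-1}\ (t+1)\frac{u^u}{(u+1)^{u+1}}\,\mathbb Ee^{wU}.$$
For $|w|\le a^{-1/2}$, Jensen's inequality gives $\mathbb Ee^{wU}\ge e^{w(1+\theta)}$, so the expression is at least $\theta^t-o(1)$.

For $|w|>a^{-1/2}$, the events $\{N=0\}$ and $\{N=2\}$ give $\mathbb Ee^{wU}\ge e^{|w|a}/6$ for large $n$. The factor in front is at least $1/(e(1+|w|))$, so the expression tends to infinity uniformly.

Therefore $\delta_{\rm MA}/\delta_L\ge(1-o(1))\,eD\,\theta^t/(t+1)$. Since $\theta^t/(t+1)\to1$ as $t\to0$, the proof of Theorem 4.3 is complete. □

## E. Subsampling: Proof of Theorem 5.1

Let $w\triangleq1/\sigma^2$ and $R\triangleq e^{\sqrt wZ-w/2}$, with $Z$ standard normal. Put $V\triangleq\lambda(R-1)$. One step has moment-generating function $M_1(z)=\mathbb E(1+V)^{z+1}$. Direct computation gives $\mathbb EV=0$, $n\mathbb EV^2\to1/4$, and, uniformly in real $z$,
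$$B(z)\triangleq n\,\mathbb E(\lambda R)^{z+1}\sim\tfrac14e^{w(z-1)(z-2)/2}.$$
In particular, $n\mathbb E|V|^{5/2}\le B(3/2)+n\lambda^{5/2}\to0$.

Write
$$n(M_1(z)-1)=H(z)+J(z),\qquad J(z)\triangleq n\,\mathbb E[(1+V)^{z+1};\,V>1].$$
On $\{V\le1\}$, expand $(1+V)^{z+1}$ to second order, with remainder $O(|V|^{5/2})$. Since $n\mathbb E[1+V+V^2;V>1]\to0$, the entire functions $H$ converge to $z(z+1)/8$ locally uniformly on $\mathbb C$. Their derivatives converge as well.

**The true curve.** For $-1\le z\le3/2$, we have $J(z)\le Cn\mathbb E|V|^{5/2}\to0$. Hence $M_1(z)^n\to e^{z(z+1)/8}$ on this interval, and $L$ converges in law to $\mathcal N(1/8,1/4)$. The function $(1-e^{\varepsilon-x})^+$ is bounded and continuous, so $\delta_L(\varepsilon)$ converges to the stated limit.

**The SPA.** Reweight the law of $Z$ by $R^{z+1}$. Under the new law, $\log(\lambda R)$ is normal with mean $(z-3/2)w$ and variance $w$. For $z\in[7/4,2]$, the event $\{V>1\}$ then has probability tending to one. On that event, $(1+V)/(\lambda R)$ lies in $[1,2]$ and tends to $1$ in probability. It follows that, uniformly on $[7/4,2]$,
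$$J^{(i)}(z)\sim B(z)\big((z-3/2)w\big)^i,\qquad i=0,1,2. \tag{24}$$
On this interval $M_1=1+O(1/n)$ and $K'=(H'+J')/M_1$. Therefore
$$F'(z)=(1+o(1))J'(z)-d(z)+o(1),\qquad d(z)\triangleq\varepsilon+\frac1z+\frac1{z+1}-\frac{2z+1}8,$$
and $d(z)\ge d(2)=\varepsilon+5/24>0$.

By (24), $J'(z)\to0$ for each fixed $z\in[7/4,2)$, while $J'(2)\sim w/8\to\infty$. Since $F'$ is increasing, the saddle-point $t$ tends to $2$ from below, and $J'(t)\to d(2)$. Applying (24) again gives $J(t)\to0$ and $J''(t)\sim d(2)\,w/2$.

Finally, $K=n\log M_1$ and $K''=(H''+J'')/M_1-(K')^2/n$. Thus
$$e^{F(t)}\to\frac{e^{3/4-2\varepsilon}}6,\qquad F''(t)\sim\frac{\varepsilon+5/24}{2\sigma^2}.$$
Substituting into (1) proves the theorem. □
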